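\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vor}{V_{\rm or}}
\newcommand{\Vols}{V_{\rm ols}}
\newcommand{\cin}{\chi_{\rm in}}
\newcommand{\cout}{\chi_{\rm out}}

\title{\bf LCP: Leakage-Corrected Pooling for Dimension-Free Network Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy deployed on a network reaches each node through its own treatment and through those of other nodes. Matching on neighborhood features separates the two effects, and pooling matched cells with the same interference value shortens the confidence interval for the average direct treatment effect on the treated (ADET). The HNCI method of Du et al.\ (2024) attains the width of an oracle that knows which cells to pool by recovering the groups exactly. With $d$ cells and $M$ distinct values, its conditions force the squared standardized gap $\Delta^2$ between values to be at least of order $M^2\log d$. We introduce leakage-corrected pooling (LCP), which does not need to recover the groups. Under bounded overlap it attains the oracle width whenever $\Delta\to\infty$ and $\Delta^2\ge C\log M$, for any number of cells and any group sizes. The order $\log M$ is optimal: when $\Delta^2\le c\log M$ and $M\to\infty$, no uniformly valid interval can guarantee any gain from pooling. We also bound the cost of weak overlap and show that its exponent, $\Delta^2/8$, is sharp.
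\end{abstract}

\noindent{\it Keywords:} Network interference; Average direct treatment effect on the treated; Homogeneity pursuit; Honest confidence intervals; Deconvolution; Minimax lower bounds

\section{Introduction}\label{sec:intro}

When firms, students or patients are linked in a network, treating one of them can change the outcomes of others. A comparison of treated and untreated nodes must then account for their different surroundings. Detailed descriptions of these surroundings make the comparison more credible, but they leave few nodes with any one description.

Much of the literature handles interference through exposure mappings or through its decay with distance \citep{AS17,Leung22}. Recent work covers graph asymptotics \citep{LW22,PW26}, cross-fitted adjustment \citep{YZL26} and minimax theory \citep{KHS26}. These results average over the random assignment. \citet{BFV22} introduced an additive model with interference of unknown depth. Within that model, \citet{DDFL24} condition on the assignment and write the untreated outcomes as a regression on $d$ cells of matched nodes, whose coefficients take only $M$ distinct values. Their main result, Theorems 2--3 of that paper, states that the square-root fused clipped Lasso (SFL) recovers the $M$ groups and hence reproduces the confidence interval (CI) of an oracle that knows them.

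Recovering the groups first is the usual route to oracle inference, in homogeneity pursuit \citep{SH10,KFW15} and in grouped panel models \citep{BM15,Lan26}. \citet{DO20} allow misclassification, provided that it is rare enough for its bias to be negligible. Exact recovery requires the squared standardized gap $\Delta^2$ between the values to be about $8\log d$ \citep{CY21,Nda22}, so this route cannot avoid a dependence on $d$. Mixture likelihood theory needs no classification \citep{RW84}, but it concerns random labels and a fixed, known number of components with fixed positive weights. Here the labels are arbitrary, $M$ is unknown and may diverge, and a group may be a single cell.

We show that the difficulty of oracle inference is governed by $M$ and by an observable overlap ratio $\rho$, and not by $d$. Our method, leakage-corrected pooling (LCP), accepts that many cells fall in the wrong group and subtracts an estimate of their effect. If $\Delta^2\ge C\log(2M)$, its undercoverage is $O(e^{-c\Delta^2}+n_0^{-1/3})$, where $n_0$ counts the untreated nodes. Up to a relative error of the same order, its squared width is at most $1+\rho e^{-(1-\epsilon)\Delta^2/8}$ times that of the oracle, for any preassigned $\epsilon>0$. It therefore attains the oracle width in every case covered by the SFL theorem, and also far below the recovery threshold. Two lower bounds show that neither the order $\log M$ nor the constant $8$ can be improved.

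Several ingredients are borrowed. We use the minimum distance deconvolution of \citet{DK68} and a version of the skipped mean \citep{Hub64}. Our stability lemma adapts the interpolating certificates of super-resolution \citep{CFG14,MC16}, which \citet{DGMM21} applied to mixtures. One lower bound uses moment matching in the manner of \citet{LNS99} and \citet{CL11}. For sparse means, \citet{Nda18} showed that oracle estimation can be easier than support recovery.

Section \ref{sec:model} sets out the model. Section \ref{sec:adet} presents LCP and its guarantees, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:disc} lists what remains open. The proofs are in the Supplementary Material.

\section{Model setting under network interference}\label{sec:model}

\subsection{Model assumptions}

We condition throughout on a network of $n$ nodes and on the treatments $Z_i\in\{0,1\}$. As in \citet{DDFL24}, fix a neighborhood size $k$ that is at least the true depth of interference. Two nodes belong to the same \emph{cell} if a known feature of their treatment-labeled $k$-hop neighborhoods agrees. Let $l(i)\in[d]$ be the cell of node $i$ and $\beta_l$ the value of the interference function on cell $l$. Cell $l$ has $m_l$ untreated and $c_l$ treated nodes. Put
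\[
n_0=\sum_l m_l,\qquad n_1=\sum_l c_l,\qquad m=\min_l m_l,\qquad m_{\max}=\max_l m_l,\qquad v_l=c_l/n_1 .
\]

\begin{assumption}[Outcome model]\label{as:model}
The outcomes are $Y_i=Z_i\tau_i+\beta_{l(i)}+\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is unknown. Moreover, $m\ge1$, $n_1\ge1$ and $d\le n_0/2$.
\end{assumption}

This is the model of \citet{DDFL24}, and $m\ge1$ is their balanced features condition. Their SFL theorem also assumes $d=o(n_0)$ and bounded parameters, which we do not. The target is the ADET, $\tau=n_1^{-1}\sum_{i=1}^nZ_i\tau_i$.

\begin{definition}[Latent homogeneity]
The class $\Theta(\xi,M)$ consists of all $(\beta,\tau_1,\dots,\tau_n)$ such that the entries of $\beta$ take at most $M$ distinct values, any two of which differ by at least $\xi$. The standardized gap is $\Delta=\xi\sqrt m/\sigma$.
\end{definition}

We call the distinct values $\eta_j$ the \emph{levels}. The \emph{group} $G_j$ is the set of untreated nodes at level $\eta_j$.

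\subsection{The matching estimators}

From now on, sums over $i$ run over untreated nodes, and $w(A)=\sum_{i\in A}w_i$ for any weights $w$. Define
\[
r_i=v_{l(i)}/m_{l(i)},\qquad \rho=n_0\max_i r_i,\qquad P_j=r(G_j),\qquad N_j=|G_j| .
\]
The \emph{overlap ratio} $\rho\ge1$ is the largest ratio of a cell's share of the treated nodes to its share of the untreated nodes. Let $\bar Y_{\rm tr}$ be the mean treated outcome and $\bar Y_l$ the mean untreated outcome in cell $l$. Matching within cells and matching within groups give
\[
\hat\tau_{\rm ols}=\bar Y_{\rm tr}-\sum_lv_l\bar Y_l,\qquad
\hat\tau_{\rm or}=\bar Y_{\rm tr}-\sum_j\frac{P_j}{N_j}\sum_{i\in G_j}Y_i .
\]
Both are normal with mean $\tau$. Their variances are $\sigma^2\Vols$ and $\sigma^2\Vor$, where
\[
V_0:=\frac1{n_1}+\frac1{n_0}\ \le\ \Vor:=\frac1{n_1}+\sum_j\frac{P_j^2}{N_j}\ \le\ \Vols:=\frac1{n_1}+\sum_l\frac{v_l^2}{m_l}.
\]
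The classical $t$ interval around $\hat\tau_{\rm ols}$ is exact for every $\beta$, so the issue is width. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The \emph{oracle width} is $2z\sigma\sqrt{\Vor}$. It is the asymptotic width of the outcome regression SFL interval. Given the groups, the doubly robust estimator of \citet{DDFL24} adds independent noise to $\hat\tau_{\rm or}$, so we take $\hat\tau_{\rm or}$ as the benchmark.

\section{Inference on the ADET}\label{sec:adet}

\subsection{Understanding the role of group recovery}\label{sec:role}

The SFL has tuning parameters $\lambda_1,\lambda_2$. Let $M$ be the number of levels. Theorems 2--3 of \citet{DDFL24} assume, among other things, the following:
\begin{enumerate}
\item[(S1)] $d\to\infty$, $d=o(n_0)$, and distinct levels differ by more than $3\lambda_2/2$.
\item[(S2)] $n_0^2\lambda_1^2/(2m_{\max})-\log d\to\infty$.
\item[(S3)] There is $M^*>M$ such that, for every partition of the cells into at most $(M^*)^2$ sets, the Hessian of $\eta\mapsto(2n_0)^{-1/2}\|\mathbf y-\mathbf D\eta\|_2$ at bounded $\eta$ has all eigenvalues above $(2M^*+1)\lambda_1/\lambda_2$. Here $\mathbf y$ collects the untreated outcomes and $\mathbf D$ is the membership matrix of the partition.
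\end{enumerate}

\begin{proposition}\label{prop:sfl}
Suppose that (S1)--(S2) hold and that (S3) holds with probability bounded away from zero. Put $\xi=3\lambda_2/2$. Then the parameter lies in $\Theta(\xi,M)$, and for all large $n$,
\[
\Delta^2\ \ge\ 25M^2(m_{\max}/m)\log d\ \ge\ 25\log\rho .
\]
\end{proposition}

A better classifier would not remove the factor $\log d$. Suppose that $m_l\equiv m$, that the levels are known to be $0$ and $\xi$, and that all treated nodes lie in cells of level $0$. Rounding each $\bar Y_l$ to the nearest level then gives a bias of size $\xi\Phi(-\Delta/2)\asymp\sigma m^{-1/2}e^{-\Delta^2/8}$ for $\Delta\ge1$. This is $o(\sigma/\sqrt{n_0})$ only if $\Delta^2-4\log d\to\infty$. The reason is that biases add up over cells while noise averages out. We call the contribution of misplaced cells \emph{leakage}, and we will estimate it.

\subsection{The leakage-corrected pooling method}

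LCP takes two inputs: the gap bound $\xi$, which plays the role of $3\lambda_2/2$ in the SFL, and a constant $\gamma\in(0,1/4]$. It does not use $M$. Let
\[
\hat\sigma^2=\frac{\sum_i(Y_i-\bar Y_{l(i)})^2}{n_0-d},\qquad \hat s=\frac{\hat\sigma}{\sqrt m},\qquad h=\frac{\gamma\xi}{100},
\]
\[
\lambda=\exp\Big\{-\frac{(1-\gamma)\xi^2}{8\hat s^2}\Big\},\qquad u_i=\frac1{n_0}+\lambda r_i,\qquad \Lambda=1+\lambda\rho .
\]
The pooling weights $u_i$ are nearly uniform when $\lambda\rho$ is small, and they always satisfy $r_i/u_i\le1/\lambda$.

\medskip\noindent\textit{Step 1 (equalize the noise).} Arrange the untreated nodes of each cell in a cycle. Let $X_i$ be the mean of the $m$ consecutive outcomes starting at node $i$. Then $X_i\sim N(\beta_{l(i)},\sigma^2/m)$, and the $X_i$ in cell $l$ average to $\bar Y_l$.

\medskip\noindent\textit{Step 2 (locate the large groups).} Begin with all untreated nodes active. Choose $a\in\mathbb R$ to maximize $u\{i\text{ active}:|X_i-a|\le h\}$. If the maximum is below $\lambda^3$, stop. Otherwise add $a$ to the set $\mathcal A$ of centers, deactivate all nodes with $|X_i-a|\le\xi-4h$, and repeat.

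\medskip\noindent\textit{Step 3 (deconvolve).} For $w\in\{r,u\}$, let $\hat\mu_w$ minimize, to within $n_0^{-1/2}$, the convex criterion
\[
\sup_x\Big|\sum_iw_i\one(X_i\le x)-\int\Phi\Big(\frac{x-\theta}{\hat s}\Big)d\mu(\theta)\Big|
\]
over nonnegative measures $\mu$ of total mass $\sum_iw_i$.

\medskip\noindent\textit{Step 4 (correct and pool).} Fix once and for all a $C^2$ function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define the cutoffs
\[
\cin(t)=\chi_0(|t|/h-5),\qquad \cout(t)=\chi_0\big((\xi-|t|)/h-5\big).
\]
For a function $g$, write $g_s(t)=\E g(t+sW)$ with $W\sim N(0,1)$. The estimated leakage at location $x$ is
\[
L_w(g,\chi;x)=\int\chi(\theta-x)\,g_{\hat s}(\theta-x)\,d\hat\mu_w(\theta).
\]
Let $\iota(t)=t$ and $\kappa(t)=t\one(|t|\le\xi/2)$. Let $\psi$ be the odd function that equals $t$ on $[0,\xi/4]$, falls linearly to zero on $[\xi/4,\xi/4+h]$, and vanishes beyond. Put
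\begin{align*}
\Psi(x)&=\sum_iu_i\psi(X_i-x)-L_u(\psi,\cout;x),\\
R(x)&=\sum_ir_i\kappa(X_i-x)-L_r(\kappa,\cout;x)-L_r(\kappa-\iota,\cin;x).
\end{align*}
For $a\in\mathcal A$, let $\hat\eta_a$ minimize the continuous function $|\Psi|$ over $[a-3h,a+3h]$. Let $\hat P_a$ and $\hat U_a$ be the $r$-weight and the $u$-weight of $\{i:|X_i-a|\le3h\}$. The output is
\[
\hat\tau=\hat\tau_{\rm ols}+\sum_{a\in\mathcal A}R(\hat\eta_a),\qquad
\hat V=\frac1{n_1}+\frac{\Lambda}{n_0}\sum_{a\in\mathcal A}\frac{\hat P_a^2}{\hat U_a},\qquad
{\rm CI}=\big[\hat\tau\pm z\hat\sigma\hat V^{1/2}\big].
\]

For $x$ near $\eta_j$, the quantity $R(x)$ estimates $\sum_{i\in G_j}r_i(X_i-x)$. Its two corrections account for outsiders that enter the window and for members that leave it. Adding $R(\hat\eta_a)$ thus replaces the cell means of a group by one pooled value, without identifying the members. Groups missed in Step 2 stay unpooled. The leakage is the integral of a function whose first two derivatives are exponentially small in $\Delta^2$. Its estimation error is therefore an exponentially small \emph{multiple} of the standard error, and this is why $d$ drops out.

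\begin{theorem}\label{thm:main}
For each $\gamma\in(0,1/4]$ there are constants $C,c>0$, depending only on $\gamma$, with the following property. Suppose that Assumption \ref{as:model} holds and that $\Delta^2\ge C\log(2M)$. Put
\[
\delta=C\big(e^{-c\Delta^2}+n_0^{-1/3}\big),\qquad K=\rho\,e^{-(1-2\gamma)\Delta^2/8}.
\]
Then, for every parameter in $\Theta(\xi,M)$:
\begin{enumerate}
\item[(i)] $\Prob(\tau\in{\rm CI})\ge1-\alpha-\delta$.
\item[(ii)] With probability at least $1-\delta$, the width satisfies
\[
1-\delta\ \le\ \frac{|{\rm CI}|}{2z\sigma\sqrt{\Vor}}\ \le\ (1+\delta)\sqrt{1+K}.
\]
\item[(iii)] If $\delta\to0$ and $K\to0$, then $\hat\tau-\hat\tau_{\rm or}=o_P(\sigma\sqrt{\Vor})$ and $\Prob(\tau\in{\rm CI})\to1-\alpha$, uniformly over $\Theta(\xi,M)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} has no restricted eigenvalue condition and no balance condition on cells or groups. Its coverage guarantee does not involve $\rho$. By Proposition \ref{prop:sfl}, the SFL conditions imply $\Delta^2/\log(2M)\to\infty$, $\delta\to0$ and $K\le\rho e^{-\Delta^2/16}\to0$. So LCP attains the oracle width whenever the SFL theorem applies.

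For comparable cell sizes and bounded $\rho$, the two requirements on the gap are
\[
\text{SFL: }\ \xi\gtrsim\sigma M\sqrt{\frac{d\log d}{n_0}}\ \text{ (at least)},\qquad
\text{LCP: }\ \xi\gg\sigma\sqrt{\frac{d\log(2M)}{n_0}}\ \text{ (suffices)}.
\]
With $\xi,\sigma,M$ fixed, LCP attains the oracle width for every $d=o(n_0)$. The theorem is also informative when $d\asymp n_0$. If $\Delta$ is a large enough constant, running LCP with $\alpha-\delta$ in place of $\alpha$ gives coverage $1-\alpha$ and a width as close to the oracle width as desired.

\section{Limits of inference on the ADET}\label{sec:lower}

We now consider sequences of designs and allow $\sigma$, $\xi$ and $M$ to be known. A sequence of intervals $I$ is \emph{honest} over a class if the limit inferior of its worst-case coverage is at least $1-\alpha$.

\begin{definition}[Variance barrier]
A sequence $V$ is a barrier for $\Theta(\xi,M)$ if, for every $I$ honest over this class and every $b\in(0,1)$, there are parameters in the class along which
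\[
\Vor/V_0\to1\qquad\text{and}\qquad\liminf\Prob\big(|I|\ge2bz\sigma\sqrt V\big)>0 .
\]
\end{definition}

At these parameters the oracle obtains the largest possible gain from pooling, while $I$ is held to the variance $\sigma^2V$. For $W\sim N(0,1)$, let
\[
\mathfrak m(x)=\tfrac14x^2e^{-x^2/8}\,\E\operatorname{sech}(xW/2),\qquad\text{so that }\ \mathfrak m(x)\asymp xe^{-x^2/8}\ \text{ for }x\ge1 .
\]

\begin{theorem}\label{thm:two}
Under Assumption \ref{as:model}, suppose that $m_{\max}=O(m)$ and $(1+\Delta)\rho=o(\sqrt d)$. Then
\[
V_*=V_0+\sum_l\frac{(v_l-m_l/n_0)^2}{m_l}\,\mathfrak m\big(\xi\sqrt{m_l}/\sigma\big)
\]
is a barrier for $\Theta(\xi,2)$. For equal cell sizes, $V_*=V_0+\mathfrak m(\Delta)(\Vols-V_0)$.
\end{theorem}

Take equal cell sizes and $n_1\ge n_0$, and spread the treated nodes evenly over $d/\rho$ cells. Then $V_*/V_0\ge1+(\rho-1)\mathfrak m(\Delta)/2$. Since $\gamma$ can be arbitrarily small, the exponent in Theorem \ref{thm:main}(ii) is optimal. In particular, for these designs with bounded $M\ge2$, $\rho\to\infty$ and $d\ge\rho^3$, the oracle width becomes attainable at $\Delta^2=(8+o(1))\log\rho$.

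\begin{theorem}\label{thm:many}
For each $C_1\ge1$ there is $c_1>0$ with the following property. Under Assumption \ref{as:model}, suppose that $m_{\max}\le C_1m$, $\rho=O(1)$, $M\le d$ and $M\to\infty$. If $\Delta^2\le c_1\log M$, then $\Vols$ is a barrier for $\Theta(\xi,M)$.
\end{theorem}

In this range no honest method can guarantee even a constant-factor gain over the unpooled interval. This holds although $\Delta$ may diverge. The proof shows that many small groups can together imitate a small shift in all the cell means. The three theorems combine as follows.

\begin{corollary}\label{cor}
Under Assumption \ref{as:model}, let $d\to\infty$, $2\le M\le d$, $m_{\max}\le C_1m$, $\rho=O(1)$ and $\liminf\Vols/V_0>1$. Consider intervals that are honest over $\Theta(\xi,M)$ and whose width divided by the oracle width tends to one in probability, uniformly over this class. Such intervals exist if $\Delta\to\infty$ and $\Delta^2\ge C\log(2M)$. They do not exist if $\Delta=O(1)$ or if $\Delta^2\le c_1\log M$.
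\end{corollary}

The condition on $\Vols/V_0$ says that there is something to gain. If this ratio tends to one, the unpooled interval already has the oracle width.

\section{Discussions}\label{sec:disc}

Oracle inference on the ADET does not require the latent groups to be recovered. Under bounded overlap the necessary squared gap is of order $\log M$, whatever the number of cells. We have not identified the best constant multiplying $\log M$, nor the exact optimal width when $\Delta$ and $M$ are both bounded. Our constants are not optimized, and we make no claim about performance at particular sample sizes. As with the SFL theory, we assume homoscedastic Gaussian errors and a known lower bound on the gap. The correction uses the Gaussian law explicitly, and an extension to unknown error laws would be useful.

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
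\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section \ref{sec:proofs} proves the results of the main text. It uses three lemmas, which are proved in Section \ref{sec:lemmas}.

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:many}, Proposition \ref{prop:sfl} and Corollary \ref{cor}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The method is scale equivariant, so we take $\sigma^2=m$. Then $\xi=\Delta$, $h=\gamma\Delta/100\le\Delta/400$, and each $e_i=X_i-\beta_{l(i)}$ is standard normal. We start with two lemmas.

\begin{lemma}\label{lem:max}
For any square integrable $g_i(X_i)$,
\[
\E\sup_{x\le\infty}\Big|\sum_i\big\{g_i(X_i)\one(X_i\le x)-\E g_i(X_i)\one(X_i\le x)\big\}\Big|\le4\Big\{2m\sum_i\E g_i(X_i)^2\Big\}^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:stab}
There are absolute constants $\Delta_0,C_2$ with the following property. Let $\mu,\mu'$ be nonnegative measures of the same finite mass. Suppose that $\mu$ is supported on at most $M$ points with mutual distances at least $\Delta\ge\Delta_0$. Then every $C^2$ function $F$ with $|F|,|F'|,|F''|\le1$ satisfies
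\[
\Big|\int F\,d(\mu'-\mu)\Big|\le C_2M\sup_x\Big|\int\Phi(x-\theta)\,d(\mu'-\mu)(\theta)\Big| .
\]
\end{lemma}

Let $H=e^{c\Delta^2}$. In this proof and in that of Lemma \ref{lem:leak}, $a\lesssim b$ means $a\le H^{C_0}b$ for an absolute constant $C_0$. We will meet finitely many bounds of the form $a\lesssim e^{-c'\Delta^2}$, with $c'>0$ depending only on $\gamma$. Choose $c$ so small that each of them implies $a\le1/H$. Then choose $C$ so large that $M\le H$, $\Delta_0\le\Delta\le H$, $h\ge1$, and $H$ exceeds all absolute constants below. We may assume $n_0\ge C^3$, since otherwise $\delta\ge1$.

\medskip\noindent\textit{Step 1: a good event.} Let $q_i=1/n_0$ and
\[
y_1=\Delta/2-6h,\qquad y_2=3\Delta/4-7h,\qquad y_3=\Delta/4-6h .
\]
For weights $w$, put $\omega_{w,j}^2=m\sum_{i\in G_j}w_i^2$, $\omega_w^2=\sum_j\omega_{w,j}^2$, and
\[
S_{w,j}(y)=\sup_x\Big|\sum_{i\in G_j}w_i\big\{\one(|e_i|\ge y,e_i\le x)-\Prob(|W|\ge y,W\le x)\big\}\Big|+\Big|\sum_{i\in G_j}w_ie_i\one(|e_i|\ge y)\Big| .
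\]
Let $\mathcal E$ be the event that, for $w\in\{q,r\}$, all $j$, and $y\in\{y_1,y_2,y_3\}$,
\begin{gather}
|\hat s-1|\le\min(Hn_0^{-1/2},n_0^{-1/3}),\label{E1}\\
w\{i\in G_j:|e_i|>h\}\le e^{-h^2/4}w(G_j),\qquad w\{i:|e_i|>\Delta-6h\}\le e^{-2\Delta^2/5},\label{E2}\\
\Big|\sum_{i\in G_j}w_ie_i\Big|\le h\omega_{w,j},\label{E3}\\
\sup_x\Big|\sum_iw_i\{\one(X_i\le x)-\Phi(x-\beta_{l(i)})\}\Big|\le H\omega_w,\qquad S_{w,j}(y)\le H^3e^{-y^2/4}\omega_{w,j}.\label{E4}
\end{gather}
For \eqref{E1}, use Chebyshev's inequality with $|\hat s-1|\le|\hat s^2-1|$ and $\Var(\hat s^2)\le4/n_0$. For \eqref{E2}, use Markov's inequality and $\Prob(|W|>t)\le e^{-t^2/2}$. Since $w$ is constant on cells, the sum in \eqref{E3} equals $\sum_{G_j}w_i\varepsilon_i\sim N(0,\omega_{w,j}^2)$. By Lemma \ref{lem:max}, the left sides in \eqref{E4} have means $O(\omega_w)$ and $O(\Delta e^{-y^2/4}\omega_{w,j})$. A union bound now gives
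\[
\Prob(\mathcal E^c)=O(H^{-1}+n_0^{-1/3}).
\]

We work on $\mathcal E$ until Step 6. Since $u=q+\lambda r$ and $\omega_{q,j}+\lambda\omega_{r,j}\le2\omega_{u,j}$, the bounds \eqref{E2}--\eqref{E4} hold for $u$ with their right sides doubled. This is true for all values of $\lambda$ at once, so the randomness of $\lambda$ causes no difficulty. By \eqref{E1},
\begin{equation}\label{eq:lam}
e^{-(1-\gamma/2)\Delta^2/8}\le\lambda\le e^{-(1-2\gamma)\Delta^2/8}\le e^{-\Delta^2/16}.
\end{equation}
We have $y_1^2/4\ge\Delta^2/16-0.015\gamma\Delta^2$, $y_2\ge0.73\Delta$ and $y_3\ge\Delta/5$. Hence
\begin{equation}\label{eq:exp}
\lambda^{-1/2}e^{-y_1^2/4}\le e^{-\gamma\Delta^2/64},\qquad \lambda^{-1}e^{-y_2^2/4}\le e^{-\Delta^2/200},\qquad e^{-y_3^2/4}\le e^{-\Delta^2/100}.
\end{equation}

Define
\[
U_j=u(G_j),\qquad \bar\eta_j=U_j^{-1}\sum_{i\in G_j}u_iX_i,\qquad \omega^2=m\Lambda/n_0,\qquad Q=\sum_jP_j^2/U_j .
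\]
The Cauchy--Schwarz inequality gives $Q\ge1/(1+\lambda)\ge1/2$. From $\lambda r_i\le u_i\le\Lambda/n_0$ we get
\begin{equation}\label{eq:om}
P_j\le U_j/\lambda,\qquad \lambda\omega_{r,j}\le\omega_{u,j}\le\omega\sqrt{U_j},\qquad \omega_u\le2\omega,\qquad \omega_r\le\omega/\sqrt\lambda .
\end{equation}
Every cell has at least $m$ nodes, so $mw_i\le w(G_j)$ for $i\in G_j$, and thus $\omega_{w,j}\le w(G_j)$. Applying \eqref{E3} to $q$ and $r$ therefore gives
\begin{equation}\label{eq:bar}
|\bar\eta_j-\eta_j|\le h,\qquad U_j|\bar\eta_j-\eta_j|\lesssim\omega\sqrt{U_j}.
\end{equation}

\medskip\noindent\textit{Step 2: the centers.} We claim that the centers lie within $2h$ of distinct levels, whose groups we call \emph{found}, and that every other group has $U_j\le2\lambda^3$.

Call node $i$ a \emph{core} node if $|e_i|\le h$. Suppose that the centers chosen so far lie within $2h$ of distinct levels. An active node in a found group has $|e_i|>\Delta-6h$, so these nodes have total $u$-weight at most $2e^{-2\Delta^2/5}\le\lambda^3/4$. A core node in a group not yet found is at distance at least $\Delta-3h$ from all centers, so it is active. Let $U^*$ be the largest weight of a group not yet found, or zero if there is none. Let $T$ be the maximum computed in the current round. By \eqref{E2}, $T\ge U^*/2$.

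If the algorithm stops, then $U^*\le2\lambda^3$. Otherwise $T\ge\lambda^3$. Found groups then contribute at most $T/4$ to the maximizing window. Non-core nodes of the other groups contribute at most $2Me^{-h^2/4}U^*\le T/4$. So the window contains a core node of a new group, and the new center is within $2h$ of its level. The claim follows by induction.

\medskip\noindent\textit{Step 3: the levels.} The next lemma controls the leakage corrections.

\begin{lemma}\label{lem:leak}
Let $w\in\{r,u\}$, and let $(g,\chi,y)$ be one of
\[
(\kappa,\cout,y_1),\qquad(\kappa-\iota,\cin,y_1),\qquad(\psi,\cout,y_2),\qquad(\psi-\iota,\cin,y_3).
\]
Suppose that $|x-\eta_j|\le5h$. Let $J=\{j\}$ if $\chi=\cin$, and $J=\{j':j'\ne j\}$ if $\chi=\cout$. Put $A=\sum_{j'\in J}w(G_{j'})g_1(\eta_{j'}-x)$. Then on $\mathcal E$, uniformly in $j$ and $x$,
\[
\Big|\sum_{j'\in J}\sum_{i\in G_{j'}}w_ig(X_i-x)-A\Big|\lesssim e^{-y^2/4}\sum_{j'\in J}\omega_{w,j'},\qquad |L_w(g,\chi;x)-A|\lesssim e^{-y^2/4}\omega_w .
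\]
Moreover, $|g_1'|\lesssim e^{-y^2/4}$ on the support of $\chi$.
\end{lemma}

Let group $j$ be found, with center $a$. Let $|x-a|\le3h$, so that $|x-\eta_j|\le5h$. Write $\psi=\iota+(\psi-\iota)$ for the nodes of $G_j$, and apply the last two cases of Lemma \ref{lem:leak} together with \eqref{eq:om}. This gives
\[
\big|\Psi(x)-U_j(\bar\eta_j-x)-U_j(\psi-\iota)_1(\eta_j-x)\big|\lesssim e^{-y_3^2/4}\omega\sqrt{U_j}+e^{-y_2^2/4}\omega .
\]
The function $(\psi-\iota)_1$ is odd, so the derivative bound in the lemma gives
\[
|(\psi-\iota)_1(\eta_j-x)|\lesssim e^{-y_3^2/4}\big(|x-\bar\eta_j|+|\bar\eta_j-\eta_j|\big).
\]
Using \eqref{eq:bar}, we obtain a number $b_j$ not depending on $x$ such that
\[
|\Psi(x)-U_j(\bar\eta_j-x)|\le\tfrac12U_j|x-\bar\eta_j|+b_j,\qquad b_j\lesssim e^{-y_3^2/4}\omega\sqrt{U_j}+e^{-y_2^2/4}\omega .
\]
By \eqref{eq:bar}, $\bar\eta_j$ lies in the search interval. Hence $|\Psi(\hat\eta_a)|\le|\Psi(\bar\eta_j)|\le b_j$, and so $U_j|\hat\eta_a-\bar\eta_j|\le4b_j$. Since $P_j/\sqrt{U_j}\le\sqrt Q$ and $P_j/U_j\le1/\lambda$, \eqref{eq:exp} yields
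\begin{equation}\label{eq:lev}
P_j|\hat\eta_a-\bar\eta_j|\lesssim e^{-\Delta^2/200}\omega\sqrt Q .
\end{equation}

\medskip\noindent\textit{Step 4: the estimator.} For a found group, the first two cases of Lemma \ref{lem:leak}, with \eqref{eq:exp} and \eqref{eq:om}, give
\begin{equation}\label{eq:R}
\Big|R(\hat\eta_a)-\sum_{i\in G_j}r_i(X_i-\hat\eta_a)\Big|\lesssim e^{-y_1^2/4}\omega_r\le e^{-\gamma\Delta^2/64}\omega .
\end{equation}
For any other group, \eqref{E3}, \eqref{eq:om}, \eqref{eq:bar} and Step 2 give
\begin{equation}\label{eq:miss}
\Big|\sum_{i\in G_j}r_i(X_i-\bar\eta_j)\Big|\lesssim\lambda^{-1}\omega\sqrt{U_j}\lesssim\lambda^{1/2}\omega .
\end{equation}
Define $\bar\tau=\bar Y_{\rm tr}-\sum_jP_j\bar\eta_j$ and $V_\lambda=1/n_1+\Lambda Q/n_0$, so that $\sigma^2V_\lambda\ge\omega^2Q$. Because $\hat\tau_{\rm ols}=\bar Y_{\rm tr}-\sum_ir_iX_i$, we have $\bar\tau=\hat\tau_{\rm ols}+\sum_j\sum_{i\in G_j}r_i(X_i-\bar\eta_j)$. Summing \eqref{eq:lev}--\eqref{eq:miss} over at most $M\le H$ groups gives
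\begin{equation}\label{eq:app}
|\hat\tau-\bar\tau|\le H^{-1}\sigma\sqrt{V_\lambda}.
\end{equation}

\medskip\noindent\textit{Step 5: the variance.} Let group $j$ be found, with center $a$. The window $\{i:|X_i-a|\le3h\}$ contains every core node of $G_j$. Any node of another group in this window has $|e_i|\ge\Delta-5h$. By \eqref{E2},
\[
(1-2e^{-h^2/4})U_j\le\hat U_a\le U_j+2e^{-2\Delta^2/5},\qquad |\hat P_a-P_j|\le e^{-h^2/4}P_j+e^{-2\Delta^2/5}.
\]
Also $\hat U_a\ge\lambda^3\ge e^{-3\Delta^2/8}$. Hence $\hat U_a/U_j=1+O(1/H)$, and the triangle inequality in $\ell_2$ gives
\[
\Big(\sum_a\hat P_a^2/\hat U_a\Big)^{1/2}=\{1+O(1/H)\}\Big(\sum_{j\ \rm found}P_j^2/U_j\Big)^{1/2}+O(1/H).
\]
Each remaining group contributes at most $U_j/\lambda^2\le2\lambda$ to $Q$, and $Q\ge1/2$. With \eqref{E1}, this shows that
\begin{equation}\label{eq:var}
\hat\sigma\hat V^{1/2}=\{1+O(H^{-1}+n_0^{-1/3})\}\,\sigma\sqrt{V_\lambda}.
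\end{equation}

\medskip\noindent\textit{Step 6: conclusion.} Since $N_j/n_0\le U_j\le\Lambda N_j/n_0$, we have $\Vor\le V_\lambda\le\Lambda\Vor$. On $\mathcal E$, \eqref{eq:lam} gives $\Lambda\le1+K$. Together with \eqref{eq:var}, this proves (ii).

The weights $u$ are constant on cells and depend on the outcomes only through $\hat\sigma$, which is independent of $(\bar Y_{\rm tr},\bar Y_1,\dots,\bar Y_d)$. So, given $\hat\sigma$, the error $\bar\tau-\tau$ is centered normal with variance
\[
\sigma^2\Big\{\frac1{n_1}+\sum_j\frac{P_j^2}{U_j^2}\sum_{i\in G_j}u_i^2\Big\}\le\sigma^2V_\lambda .
\]
By \eqref{eq:app} and \eqref{eq:var}, there is $\delta'=O(H^{-1}+n_0^{-1/3})$ such that
\[
\Prob(\tau\notin{\rm CI})\le\Prob(\mathcal E^c)+2\Phi\{-z(1-\delta')+\delta'\}\le\alpha+O(H^{-1}+n_0^{-1/3}),
\]
uniformly in $\alpha$. This proves (i).

Finally, given $\hat\sigma$, the difference $\bar\tau-\hat\tau_{\rm or}$ is a sum of within-group contrasts. It is centered and uncorrelated with $\hat\tau_{\rm or}$, so its conditional variance is at most $\sigma^2(V_\lambda-\Vor)\le\sigma^2\lambda\rho\Vor$. With \eqref{eq:lam}, \eqref{eq:app} and (ii), this proves (iii). \qed

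\subsection{Proof of Theorem \ref{thm:two}}

Both lower bounds use the same reduction. It suffices to find priors on the class under which $\Vor/V_0\to1$ in probability and
\begin{equation}\label{eq:red}
\limsup\Prob\big(\tau\in I,\ |I|<2bz\sigma\sqrt V\big)<1-\alpha .
\end{equation}
Indeed, honesty then keeps the prior average of $\Prob(|I|\ge2bz\sigma\sqrt V)$ away from zero. This remains true after restricting to a set of prior probability $1-o(1)$ on which $\Vor/V_0\to1$, and that set contains the required parameters.

Our priors set $\tau_i=\mu-\beta_{l(i)}$ for a scalar $\mu$. The treated outcomes are then independent $N(\mu,\sigma^2)$, and $\tau=\mu-\sum_lv_l\beta_l$. The vector $(\bar Y_{\rm tr},\bar Y_1,\dots,\bar Y_d)$ is sufficient, and the rest of the data acts as independent randomization.

For the present theorem, draw independently $g_l=\pm\xi/2$ with equal probabilities, $\mu\sim N(0,d\sigma^2/n_1)$ and $\theta\sim N(0,d\sigma^2/n_0)$. Put $\bar g=\sum_lm_lg_l/n_0$ and $\beta_l=\theta+g_l-\bar g$. With $\tilde v_l=v_l-m_l/n_0$, we have $\tau=\mu-\theta-\sum_l\tilde v_lg_l$. Since $\|\tilde v\|_\infty\le\rho m_{\max}/n_0$ and $n_0\ge md$, the assumptions give
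\begin{equation}\label{eq:lind}
\|\tilde v\|_2^2\le2\|\tilde v\|_\infty\to0,\qquad \xi\|\tilde v\|_\infty=o(\sigma\sqrt{V_0}).
\end{equation}
For each of the two groups, $N_j/n_0\to1/2$ in probability and $\E(P_j-N_j/n_0)^2=\|\tilde v\|_2^2/4\to0$. As $\Vor-V_0=\sum_j(P_j-N_j/n_0)^2/N_j$, we get $\Vor/V_0\to1$ in probability.

Let $\bar Y=\theta+\bar\varepsilon$ be the mean of all untreated outcomes. The vector $(\mu,\theta,\bar Y_{\rm tr},\bar Y)$ is independent of the pair formed by $g$ and the contrasts $(\bar Y_l-\bar Y)_l$. Reveal in addition $\bar g+\bar\varepsilon'$, where $\bar\varepsilon'$ is an independent copy of $\bar\varepsilon$. Knowing this quantity and the contrasts is equivalent to knowing $Y_l'=\bar Y_l-\bar Y+\bar g+\bar\varepsilon'$, $l\in[d]$. Given $g$, these are independent $N(g_l,\sigma^2/m_l)$.

Under the posterior, therefore, $\mu-\theta,g_1,\dots,g_d$ are independent, and $\mu-\theta$ is normal with variance $\sigma^2V_0d/(d+1)$. Let $\Sigma=\sum_l\tilde v_l^2\Var(g_l\mid Y_l')$. A signal $\pm x/2$ in standard normal noise has marginal density $\phi(y)e^{-x^2/8}\cosh(xy/2)$ and posterior variance $(x^2/4)\operatorname{sech}^2(xy/2)$. Its mean posterior variance is thus $\mathfrak m(x)$. By \eqref{eq:lind},
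\[
\E\Sigma=\sigma^2(V_*-V_0),\qquad \Var\Sigma\le\xi^2\|\tilde v\|_\infty^2\,\E\Sigma=o(\sigma^4V_*^2).
\]
So the posterior variance of $\tau$ is $\{1+o_P(1)\}\sigma^2V_*$. The non-Gaussian summands are bounded by $\xi\|\tilde v\|_\infty$. By \eqref{eq:lind} and the Berry--Esseen theorem, the posterior of $\tau$ is within $o(1)$ of a normal law with the same variance in Kolmogorov distance. The probability in \eqref{eq:red}, with $V=V_*$, is therefore at most $2\Phi(bz)-1+o(1)$, and $2\Phi(bz)-1<1-\alpha$. The formula for equal cell sizes follows from $\Vols-V_0=\sum_l\tilde v_l^2/m_l$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Take $\sigma^2=m$, and let $s_l=\sqrt{m/m_l}\in[C_1^{-1/2},1]$. Increasing $\xi$ shrinks the class, so we may assume $\Delta^2=c_1\log M\to\infty$. Let $B=\lfloor\sqrt M\rfloor$. We write $\Gamma$ for any quantity of size at most $e^{O(\Delta^2)}$, with implied constant depending only on $C_1$. Choose $c_1$ so small that the finitely many such quantities below are eventually at most $B^{1/20}$.

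\medskip\noindent\textit{Step 1: a signed measure.} Let $D=\lceil4e^{10}C_1\Delta^2\rceil$ and $t_p=\Delta(1+p/D)$ for $0\le p\le D$. Let $\mathcal L_p$ be the Lagrange polynomials of these nodes, and let $\nu$ put mass $\mathcal L_p'(0)$ at $t_p$. Then $\int f\,d\nu=f'(0)$ for every polynomial $f$ of degree at most $D$. For $\Delta\ge1$,
\[
|\mathcal L_p'(0)|\le D|\mathcal L_p(0)|\le\frac{D(2D)^D}{p!(D-p)!},
\]
so $\nu$ has total variation at most $D(4e)^D\le e^{4D}$. Its positive and negative parts $\nu^\pm$ have the same mass $A\le\Gamma$.

Let $\ell_t(x)=e^{tx-t^2/2}$, and let $\|\cdot\|_p$ denote norms under the standard normal law. The Hermite expansion of $\ell_t$ gives
\begin{equation}\label{eq:herm}
\Big\|s_l\int\ell_{t/s_l}(x)\,d\nu(t)-x\Big\|_2^2\le e^{8D}\sum_{p>D}\frac{(4C_1\Delta^2)^p}{p!}\le e^{8D}\sum_{p>D}e^{-9p}\le e^{-D}.
\end{equation}

\medskip\noindent\textit{Step 2: the priors.} Split the cells into $B$ blocks, each holding a share $\{1+o(1)\}/B$ of the cells, of the untreated nodes and of the treated nodes, uniformly over blocks. A uniformly random split does this with high probability, by Bernstein's inequality and a union bound, because each cell has shares $O(1/d)$ and $d/B\ge\sqrt d$.

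Fix a large constant $T$ and put
\[
\zeta=T/(\sigma\sqrt{\Vols}),\qquad a_l=\zeta v_ls_l,\qquad p_l=Aa_ls_l .
\]
Since $\sigma^2\Vols\ge1/(C_1d)$, we have $a_l=O(d^{-1/2})$ and $p_l\le\Gamma d^{-1/2}\to0$. For $y\in[0,1]$, define the prior $\Pi_y$ as follows. Each block independently draws $t$ from $\nu_y=\{y\nu^++(1-y)\nu^-\}/A$. In the $j$th block, cell $l$ has $\beta_l=3j\Delta+t$ with probability $p_l$ and $\beta_l=3j\Delta$ otherwise, independently given $t$. Finally, $\mu=-y\zeta\sigma^2/n_1$. As $t\in[\Delta,2\Delta]$ and $2B\le M$, this prior is supported on $\Theta(\xi,M)$.

If no cell is raised, then $\sum_jP_j^2/N_j=\{1+o(1)\}/n_0$. On the cone $0\le P\le\rho N/n_0$, the partial derivatives of $P^2/N$ are bounded by $2\rho/n_0$ and $\rho^2/n_0^2$. So moving one node between groups changes the sum by $O(n_0^{-2})$. Only $o_P(n_0)$ nodes are raised, and hence $\Vor/V_0\to1$ in probability, uniformly in $y$.

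Let $\tau_0$ be the mean of $\tau$ under $\Pi_0$. Using $\nu_y-\nu_0=y\nu/A$ and $\int t\,d\nu=1$, we find under $\Pi_y$ that
\begin{gather}
\E\tau=\tau_0-y\zeta\Big(\frac{\sigma^2}{n_1}+\sum_lv_l^2s_l^2\Big)=\tau_0-yT\sigma\sqrt{\Vols},\label{eq:mean}\\
\Var\tau\le4\Delta^2\Big\{\sum_{\rm blocks}\Big(\sum_{l\in\rm block}v_lp_l\Big)^2+\sum_lv_l^2p_l\Big\}\le\Gamma\Big(\frac1{Bd}+\frac1{d^{3/2}}\Big)=o(\sigma^2\Vols).\label{eq:vt}
\end{gather}

\medskip\noindent\textit{Step 3: the raised cells imitate a shift.} Let $\mathbb Q_y$ be the marginal law of $(\bar Y_{\rm tr},\bar Y_1,\dots,\bar Y_d)$ under $\Pi_y$. Let $\tilde{\mathbb Q}_y$ be $\mathbb Q_0$ translated by $y(-\zeta\sigma^2/n_1,a_1s_1,\dots,a_ds_d)$. We show that their total variation distance tends to zero, uniformly in $y$.

Both laws are products of a factor for $\bar Y_{\rm tr}$, which is the same in both, and one factor for each block. In the $j$th block put $x_l=(\bar Y_l-3j\Delta)/s_l$. The two block densities with respect to the standard normal law are
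\[
F=\int\prod_l\{1+g_{l,t}(x_l)\}\,d\nu_y(t),\qquad \tilde F=\int\prod_l\{1+\tilde g_{l,t}(x_l)\}\,d\nu_0(t),
\]
where
\[
g_{l,t}=p_l(\ell_{t/s_l}-1),\qquad \tilde g_{l,t}=(1-p_l)\ell_{ya_l}+p_l\ell_{t/s_l+ya_l}-1 .
\]
These functions have mean zero. We have $\|\ell_t\|_4=e^{3t^2/2}$, $\|\partial_t\ell_t\|_2^2=(1+t^2)e^{t^2}$, and $\|\ell_a-1-ax\|_2\le a^2$ for $|a|\le1$. Therefore
\begin{equation}\label{eq:g}
\|g_{l,t}\|_4+\|\tilde g_{l,t}\|_2\le\Gamma a_l,\qquad \|\tilde g_{l,t}-g_{l,t}-ya_lx\|_2\le\Gamma a_l^2 .
\end{equation}
Within a block, $\sum_la_l^2=O(1/B)$, so eventually $\sum_l(\Gamma a_l)^2\le B^{-4/5}$. For independent centered $g_l$ with $\sum_l\|g_l\|_2^2\le1$, orthogonality gives
\[
\Big\|\prod_l(1+g_l)-1-\sum_lg_l\Big\|_2\le\sum_l\|g_l\|_2^2 .
\]
So each of $F,\tilde F$ equals one, plus its linear part, plus a remainder of $L^2$ norm at most $B^{-4/5}$. By \eqref{eq:herm} and \eqref{eq:g}, the $l$th terms of the two linear parts differ by a centered function of $x_l$ whose $L^2$ norm is at most $a_l(e^{-D/2}+\Gamma a_l)$. The factor in parentheses tends to zero uniformly, so $\|F-\tilde F\|_2^2=o(1/B)$.

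The linear part of $F$ has fourth moment at most $3B^{-8/5}$. By Markov's inequality for this part and for the remainder, $\{F<1/2\}$ has standard normal probability $O(B^{-8/5})$. Now
\[
\big(F^{1/2}-\tilde F^{1/2}\big)^2\le2(F-\tilde F)^2+\one(F<1/2).
\]
So each block has squared Hellinger distance $o(1/B)$, uniformly. Summing over the $B$ blocks proves the claim.

\medskip\noindent\textit{Step 4: conclusion.} Draw $y$ uniformly from $[0,1]$, let $\vartheta=Ty$, and fix $b'\in(b,1)$. Define $\hat\vartheta=(\tau_0-\text{midpoint of }I)/(\sigma\sqrt{\Vols})$ when $I$ is bounded and nonempty, and $\hat\vartheta=0$ otherwise. By \eqref{eq:mean} and \eqref{eq:vt}, the probability in \eqref{eq:red}, with $V=\Vols$, is at most $\Prob(|\hat\vartheta-\vartheta|\le b'z)+o(1)$. By Step 3, we may evaluate this under $\tilde{\mathbb Q}_y$.

Under $\tilde{\mathbb Q}_y$, reveal the underlying draw from $\Pi_0$, which is independent of $y$. What remains is a Gaussian shift in a fixed direction, of Mahalanobis length
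\[
y\Big(\zeta^2\sigma^2/n_1+\sum_la_l^2\Big)^{1/2}=\vartheta .
\]
It has a sufficient statistic $X\sim N(\vartheta,1)$. For each value $x\in[0,T]$ of $X$, any interval of length $2b'z$ has $\int\phi(x-\vartheta)\,d\vartheta\le2\Phi(b'z)-1$. Hence
\[
\Prob(|\hat\vartheta-\vartheta|\le b'z)\le2\Phi(b'z)-1+\Prob(X\notin[0,T])\le2\Phi(b'z)-1+1/T .
\]
This is below $1-\alpha$ for large $T$, which establishes \eqref{eq:red}. \qed

\subsection{Proof of Proposition \ref{prop:sfl}}

Membership in $\Theta(\xi,M)$ follows from (S1). Take the true partition, and split off a smallest cell as its own set if it is not one already. This partition has at most $M+1\le(M^*)^2$ sets. At the true levels, the residual is the vector $\varepsilon$ of untreated errors, and the Hessian is bounded above by $\mathbf D^T\mathbf D/(\sqrt{2n_0}\|\varepsilon\|_2)$. Its smallest eigenvalue is thus at most $m/(\sqrt{2n_0}\|\varepsilon\|_2)$.

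With probability tending to one, $\|\varepsilon\|_2\ge\frac56\sigma\sqrt{n_0}$. For large $n$ this event intersects the event in (S3), and so, by (S2),
\[
\lambda_2\ge\frac{5\sqrt2}{3}\cdot\frac{M\sigma n_0\lambda_1}{m}\ge\frac{10}{3}\cdot\frac{M\sigma\sqrt{m_{\max}\log d}}{m}.
\]
This is the first inequality. The second follows from $\rho\le n_0/m\le dm_{\max}/m$ and from $\log(dx)\le x\log d$ for $x\ge1$ and $d\ge3$. \qed

\subsection{Proof of Corollary \ref{cor}}

Existence follows from Theorem \ref{thm:main}. If $\Delta=O(1)$, increase $\xi$ until $\Delta$ is a constant at least $1$. The values $\mathfrak m(\xi\sqrt{m_l}/\sigma)$ are then bounded away from zero, so $\liminf V_*/V_0>1$ and Theorem \ref{thm:two} rules out the oracle width. If $\Delta^2\le c_1\log M$, pass to a subsequence along which $M$ is bounded or tends to infinity. In the first case $\Delta=O(1)$, and in the second Theorem \ref{thm:many} applies. \qed

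\section{Proofs of the key lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:max}}

Each $X_i$ shares outcomes with at most $2m-2$ others. Greedy coloring therefore splits the nodes into at most $2m-1$ classes, within each of which the $X_i$ are independent. Within a class, symmetrize with Rademacher signs, at the cost of a factor $2$. Given the $X_i$, the supremum is bounded by the largest absolute partial sum, taken in increasing order of $X_i$. Doob's $L^2$ inequality and Jensen's inequality then bound the contribution of the class by $4\{\sum_{i\in\rm class}\E g_i(X_i)^2\}^{1/2}$. Sum over the classes and apply the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

Let $\eta_j$ be the support points of $\mu$, and let $g(t)=e^{-t^2/4}$. Here $o(1)$ refers to $\Delta\to\infty$, and all bounds are uniform in $M$, $F$ and the $\eta_j$. We look for
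\[
I_F(\theta)=\sum_j\{a_j+b_j(\theta-\eta_j)\}\,g(\theta-\eta_j)
\]
with $I_F=F$ and $I_F'=F'$ at every $\eta_j$. By the separation and the decay of $g$, the matrix of this linear system differs from the identity by $o(1)$ in the $\ell_\infty$ operator norm. For large $\Delta$ it therefore has a solution with $a_j=F(\eta_j)+o(1)$ and $b_j=F'(\eta_j)+o(1)$. Let $I_1$ be the interpolant of the constant function $1$.

Consider the interval of points $\theta$ whose nearest support point is $\eta_j$, and write $t=\theta-\eta_j$. On this interval the terms with $j'\ne j$ together have $C^2$ norm $o(1)$. So $F-I_F$ has $C^2$ norm $O(1)$, and $I_1-g(t)$ has $C^2$ norm $o(1)$. Both functions vanish at $t=0$ with their first derivatives, and hence
\[
|F-I_F|\le O(1)\min(1,t^2),\qquad |I_1-g(t)|\le o(1)\min(1,t^2).
\]
Since $1-g(t)\ge0.22\min(1,t^2)$, there is an absolute constant $C'$ with $|F-I_F|\le C'(1-I_1)$ on $\mathbb R$ for all large $\Delta$. Both sides vanish on the support of $\mu$. As $\mu'\ge0$ and the two masses agree,
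\[
\Big|\int(F-I_F)\,d(\mu'-\mu)\Big|\le C'\int(1-I_1)\,d\mu'=C'\int I_1\,d(\mu-\mu').
\]

It remains to bound $\int I\,d(\mu'-\mu)$ for $I\in\{I_F,I_1\}$. The function $g$ is the convolution of $\phi$ with $\sqrt2e^{-t^2/2}$, and $tg(t)=-2g'(t)$. Thus $I=\phi*f$, where $f$ vanishes at infinity and $\int|f'|=O(M)$. Integration by parts gives
\[
\int I\,d(\mu'-\mu)=-\int f'(x)\Big\{\int\Phi(x-\theta)\,d(\mu'-\mu)(\theta)\Big\}dx,
\]
and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:leak}}

In all four cases, the supports of $g$ and $\chi$ are at distance at least $y$, and $\chi(\eta_{j'}-x)=\one(j'\in J)$.

For the first inequality, let $j'\in J$ and $i\in G_{j'}$. Then $g(X_i-x)=0$ unless $|e_i|\ge y$. More precisely,
\[
g(X_i-x)=\{\tilde g(e_i)+be_i\}\one(|e_i|\ge y),
\]
where $b\in\{0,-1\}$ and $\tilde g$ depends on $j'$ and $x$ but has supremum and total variation $O(\Delta)$. Here $b=-1$ only when $\chi=\cin$, in which case $|\eta_{j'}-x|\le5h$. Integration by parts bounds the centered sum over $G_{j'}$ by $O(\Delta)S_{w,j'}(y)$, for all $x$ at once. Now apply \eqref{E4}.

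Next let $s\in[0.9,1.1]$, and let $t$ lie in the support of $\chi$. Differentiating the Gaussian kernel shows that $g_s(t)$, $g_s'(t)$, $g_s''(t)$ and $\partial_sg_s(t)$ are all bounded in absolute value by a constant times
\begin{equation}\label{eq:der}
\int_{|v|\ge y}(\Delta+|v|)(1+v^2)e^{-v^2/2.42}\,dv=O(\Delta e^{-y^2/4}).
\end{equation}
This proves the last assertion of the lemma. As $h\ge1$, it also shows that $\chi g_{\hat s}$ has $C^2$ norm $\lesssim e^{-y^2/4}$.

For the second inequality, let $\mu_w$ put mass $w(G_{j'})$ at each level $\eta_{j'}$. For any nonnegative measure $\mu$ of mass at most $2$, replacing $\hat s$ by $1$ changes $\int\Phi((\cdot-\theta)/\hat s)\,d\mu(\theta)$ uniformly by $O(|\hat s-1|)$. By \eqref{E1}, $|\hat s-1|\lesssim n_0^{-1/2}\le\omega_w$. The measure $\mu_w$ is feasible in the problem that defines $\hat\mu_w$, so \eqref{E4} and the triangle inequality give
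\[
\sup_{x'}\Big|\int\Phi(x'-\theta)\,d(\hat\mu_w-\mu_w)(\theta)\Big|\lesssim\omega_w .
\]
Finally,
\[
L_w(g,\chi;x)-A=\int(\chi g_{\hat s})(\theta-x)\,d(\hat\mu_w-\mu_w)(\theta)+\int\{\chi(g_{\hat s}-g_1)\}(\theta-x)\,d\mu_w(\theta).
\]
By Lemma \ref{lem:stab}, the first term has absolute value $\lesssim e^{-y^2/4}\omega_w$. By \eqref{eq:der}, the second has absolute value $\lesssim e^{-y^2/4}|\hat s-1|\lesssim e^{-y^2/4}\omega_w$. \qed

\end{document}
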